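# Multi-Robot Target Encirclement Without Spurious Minima via Aggregative Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ robots encircles a target to order $t$ if its bearings, which are points of the sphere $\mathbb S^d$, reproduce all moments of degree at most $t$ of a prescribed density. For the uniform density, these formations are the spherical $t$-designs. For every dimension and every density bounded above and away from zero, we construct a function of $O(t^d)$ averaged moments whose local minima are all exact encirclements as soon as $N\ge Ct^d$. This cost does not depend on $N$, and the team size is optimal up to the constant. From it we derive a $C^2$ cost, with one exponent depending on $N$, whose stationary points are all exact encirclements or strict saddles. We apply it to smooth, exponentially pre-stabilized robots on a strongly connected balanced graph. With a small gain and continuous communication, aggregative tracking feedback converges to an exact encirclement from almost every initial state. With event-triggered communication and a small threshold, every trajectory converges and all other equilibria are unstable. Collision avoidance is not modeled.

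**Index Terms:** Multi-Robot Systems; Distributed Optimization; Nonconvex Optimization; Spherical Designs.

## I. Introduction

Aggregative optimization lets robots surround a target without being assigned to positions. Each robot tracks a few averages over the team and descends a cost of these averages. Pichierri, Carnevale, Sforni and Notarstefano [1], building on [2], take as cost the squared mean bearing and prove that their distributed law approaches stationary points.

Two gaps separate this from a guarantee of encirclement. A stationary point need not be a minimizer. Moreover, even a minimizer need not surround the target, since two opposite clusters have zero mean bearing. Controlling higher moments closes the second gap but makes the first much harder. This paper closes both, with a team only a constant factor larger than is needed for the formation to exist.

*Related Work:* Global analyses of moment costs are available at low order. They cover the first harmonic on the circle [3], first and second moments in Euclidean space [4], and the frame potential [5]. For moments of arbitrary order, local convergence is proved in [6], [7]. The authors of [6] point out that undesired equilibria might be stable, and they ask how to weight the cost so that they are not.

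Equal-weight point sets on the sphere with exact moments are the spherical designs of [8]. Bondarenko, Radchenko and Viazovska [9] proved that they exist for $N\ge Ct^d$, and Dai and Feng [10] treated nonuniform densities. Explicit thresholds on $\mathbb S^2$ were recently obtained in [11], [12]. These proofs apply a topological argument around a specially constructed configuration, so they do not describe descent from an arbitrary one.

Sloan and Womersley [13] showed that a stationary point of the squared moment error is a design if its covering radius is already below $1/(t+1)$. Possible convergence to nonglobal minima remains a recognized difficulty [14]. For kernel discrepancies with finitely many particles, spurious minima are excluded in [15] for finitely supported targets on the line, with adjustable weights. For measures rather than particles, the Coulomb discrepancy is studied in [16].

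*Contributions:* Let the desired density of bearings be bounded above and away from zero.

1. We construct a cost of $O(t^d)$ moments, independent of $N$, that has no second-order stationary point outside the exact encirclements when $N\ge Ct^d$ (Theorem III.1). Nothing is assumed about the configuration, and robots may coincide. To our knowledge this is the first such result for arbitrary order at the optimal team size. It also reproves the theorem of [9] by minimization, without degree theory or area-regular partitions.
2. We show that multiplying the squared moment error by a suitable positive function of these moments turns all its nonglobal stationary points into strict saddles or removes them (Theorem III.2). The multiplier has an exponent that depends on $N$.
3. For pre-stabilized robots and small gains, we prove almost global convergence of the distributed closed loop under continuous communication. Under triggered communication we prove convergence of every trajectory and instability of all undesired equilibria (Theorem III.3).

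The cost combines a Coulomb energy, which spreads the team, with a saturated exact penalty, which enforces the moments. Exact penalties are classical [17], as is the idea of uniting a global and a local Lyapunov function [18]. The duality between moment errors and the $L^1$ norm of gradients is taken from [9]. The main new steps are a uniform bound on the Coulomb field of every stable configuration and the proof that the two parts of the cost create no minimum where they meet.

*Organization:* Section II states the problem. Section III presents the cost, the distributed law and the main theorems. Section IV gives the geometric guarantee and the lower bounds. All proofs are in the Appendix.

*Notation:* We write $\omega$ for the uniform probability measure on $\mathbb S^d$, $d\ge1$, and $\|\cdot\|_s$ for the $L^s(\omega)$ norm. The Euclidean norm is $|\cdot|$. The space of spherical polynomials of degree at most $k$ is $\Pi_k$. On spheres and their products, $\nabla$, $\nabla^2$ and $\Delta$ are Riemannian.

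We set $Dg(z)=(z_a\partial_bg-z_b\partial_ag)_{a<b}$. If $g\in\Pi_k$, the components of $Dg$ lie in $\Pi_k$. Moreover, $Dg\cdot Dg'=\nabla g\cdot\nabla g'$.

A stationary point is *second-order stationary* if the Hessian is positive semidefinite, and a *strict saddle* otherwise. Time is denoted by $\tau$.

## II. Problem Formulation

### A. Communication Model

Robot $i$ receives data from robot $j$ when $a_{ij}>0$. Let $\mathcal L$ be the Laplacian of this weighted digraph.

**Assumption II.1.** The digraph is strongly connected and weight-balanced.

### B. Multi-Robot Model

Robot $i$ obeys $\dot x_i=r_i(x_i,u_i)$, where $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb S^d$ is the commanded bearing. It measures its position $o_i(x_i)\in\mathbb R^{d+1}$ relative to a static target, in a common frame and in units of its standoff distance. The cases $d=1$ and $d=2$ describe ground and aerial teams. As in [1], a low-level controller is included in $r_i$.

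**Assumption II.2.** There are maps $h_i:\mathbb S^d\to\mathbb R^{n_i}$ with $r_i(h_i(z),z)=0$ and $o_i(h_i(z))=z$. The maps $r_i,h_i,o_i$ are $C^1$ and globally Lipschitz. There are $\delta_1\ge1$ and $\delta_2>0$ such that, for every constant input $z$,
$$|x_i(\tau)-h_i(z)|\le\delta_1e^{-\delta_2\tau}|x_i(0)-h_i(z)|.$$

### C. Modeling Encirclement as Aggregative Optimization

The task is specified by a density $\rho$ of bearings. It may be larger toward points of interest and smaller toward hazards.

**Assumption II.3.** The function $\rho$ is measurable, $\int\rho\,d\omega=1$, and $1/\beta\le\rho\le\beta$.

For $y\in(\mathbb S^d)^N$, let $\mu_y=\frac1N\sum_i\delta_{y_i}$. Given an integer $t\ge1$, we call $y$ a *$t$-encirclement* if
$$\int g\,d\mu_y=\int g\rho\,d\omega\qquad\text{for all }g\in\Pi_t.$$
For $\rho\equiv1$ this is a spherical $t$-design, with repeated points allowed. The encirclement objective of [1] is the case $d=t=1$, $\rho\equiv1$.

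We seek a cost that depends on $y$ only through an aggregative variable $\sigma(y)=\frac1N\sum_i\phi(y_i)$ and whose local minima are all $t$-encirclements. Since $\phi$ is the same for all robots, no allocation is involved.

## III. Cost Design and Distributed Algorithm

### A. Cost Function Definition

Let $\theta$ be the angle between $z,z'\in\mathbb S^d$. The Jackson kernel
$$Q_j(z,z')\ \propto\ \Big(\frac{\sin(j\theta/2)}{\sin(\theta/2)}\Big)^{2d+2}$$
is normalized to have unit integral. It is a polynomial of degree $(d+1)(j-1)$ in $z\cdot z'$. We use the same symbol for its integral operator on functions and measures. This operator commutes with $D$.

The design uses integers $B_1,B_2$ and positive numbers $c_0,\Gamma$, which will depend only on $d$ and $\beta$. Set
$$n=B_1t,\qquad m=B_2t,\qquad L=(d+1)(m-1),$$
and let $p$ be the least even integer with $p\ge2+\log L$.

Let $Y_1,\dots,Y_M$ be an orthonormal basis of real spherical harmonics of degrees $1,\dots,L$, so that $M=O(t^d)$. Write $-\Delta Y_j=\nu_jY_j$ and $Q_mY_j=\gamma_jY_j$. The aggregation rule is
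$$\phi_j(z)=Y_j(z)-\int Y_j\rho\,d\omega,\qquad j=1,\dots,M.$$
For $\sigma\in\mathbb R^M$ and $g\in\Pi_L$, put $\langle\sigma,g\rangle=\sum_j\sigma_j\int gY_j\,d\omega$. Then
$$\langle\sigma(y),g\rangle=\int g\,d\mu_y-\int g\rho\,d\omega.$$

Define
$$A(\sigma)=\sum_{\deg Y_j\le t}\sigma_j^2,\qquad E(\sigma)=\frac12\sum_{j=1}^M\frac{\gamma_j^2}{\nu_j}\sigma_j^2 .$$
Here $A$ is the squared moment error used in [13], and $A(\sigma(y))=0$ exactly on the $t$-encirclements. The function $E$ is a band-limited Coulomb energy.

For $k\in\{t,n\}$, let
$$T_k(\sigma)=\min\Big\{\|J\|_p:\ \int Dg\cdot J\,d\omega=\langle\sigma,g\rangle\ \text{ for all }g\in\Pi_k\Big\},$$
where $J$ ranges over vector functions with components in $\Pi_L$. This finite-dimensional convex program measures the smallest flux that accounts for the moment error up to degree $k$. The cost is
$$F=E+\Lambda\big(1-(1-G)_+^3\big),\qquad G=\frac n{c_0}\,(T_n+\Gamma T_t).\tag{1}$$

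Where $G\ge1$, only the Coulomb energy acts. Where $G<1$, the team is spread well enough to steer its moments up to degree $t$ independently, and the penalty drives their error to zero.

### B. Landscape Analysis

**Theorem III.1.** *Let Assumption II.3 hold. There are $B_1,B_2,c_0,\Gamma$ and $C_\star,\eta>0$, depending only on $d$ and $\beta$, with the following property. Let $t\ge1$, $\Lambda\ge(2t)^{C_\star}$ and*
$$N\ge C_\star t^d .$$
*If $y$ is not a $t$-encirclement, then $\mathcal F=NF\circ\sigma$ is $C^2$ near $y$, and*
$$\max_i|\nabla_{y_i}\mathcal F(y)|>\eta/t\qquad\text{or}\qquad\lambda_{\min}\big(\nabla^2\mathcal F(y)\big)<-\eta .\tag{2}$$
*In particular, every local minimizer of $F\circ\sigma$ is a $t$-encirclement, and $t$-encirclements exist.*

The proof is in Appendix B. Neither the cost nor the margins in (2) depend on $N$. As usual for exact penalties, $F$ is not differentiable everywhere on the constraint set. The next result removes this defect.

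**Theorem III.2.** *In the setting of Theorem III.1, there is $\bar\kappa$, which may depend on all the data including $N$, such that the following holds for every integer $\kappa\ge\bar\kappa$. The function*
$$\ell(\sigma)=A(\sigma)\,\big(1+F(\sigma)\big)^\kappa\tag{3}$$
*is $C^2$ and semialgebraic. The global minimizers of $\ell\circ\sigma$ are exactly the $t$-encirclements, and every other stationary point is a strict saddle.*

The proof is in Appendix C.

### C. Distributed Law and Convergence Analysis

Extend $\phi$ to a smooth, compactly supported map on $\mathbb R^{d+1}$, with Jacobian $\partial\phi$. Multiply $\ell$ by a smooth, compactly supported cutoff equal to one on an open ball containing all values $\sigma(y)$. Neither operation changes $\ell\circ\sigma$.

We use the tracking feedback of [1], [2]. Since the robots share one cost, a single tracker $w_i\in\mathbb R^M$ suffices:
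$$
\begin{aligned}
s_i&=w_i+\phi(o_i(x_i)), &\quad q_i&=(I-u_iu_i^\top)\,\partial\phi(o_i(x_i))^\top\nabla\ell(s_i),\\
\dot u_i&=-\alpha q_i, &\quad \dot w_i&=-\sum_ja_{ij}(\hat s_i-\hat s_j).
\end{aligned}\tag{4}
$$

Under *continuous communication*, $\hat s_i=s_i$. Under *triggered communication*, $\hat s_i$ is the last broadcast value of $s_i$. Robot $i$ broadcasts at time zero and whenever
$$|s_i-\hat s_i|\ge\lambda|q_i|+\xi_i,$$
where the auxiliary state satisfies $\dot\xi_i=-\xi_i$ and $\xi_i(0)>0$.

Let $\mathcal S$ be the invariant manifold of states $(x,u,w)$ with $\sum_iw_i=0$.

**Theorem III.3.** *Let Assumptions II.1–II.3 hold, and let $N$ and $\ell$ be as in Theorem III.2. There are $\bar\alpha,\bar\lambda>0$ such that the following hold for $\alpha\in(0,\bar\alpha)$ and $\lambda\in(0,\bar\lambda)$.*

1. *Under either protocol, every solution starting in $\mathcal S$ exists for all time and converges to an equilibrium with $x_i=h_i(\bar u_i)$ and $s_i=\sigma(\bar u)$, where $\bar u$ is a stationary point of $\ell\circ\sigma$. The triggered protocol has no Zeno behavior.*
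2. *Under either protocol, such an equilibrium is unstable if $\bar u$ is not a $t$-encirclement.*
3. *Under continuous communication, $\bar u$ is a $t$-encirclement for almost every initial state in $\mathcal S$.*

The proof is in Appendix D. A generic $w(0)$ can be produced with one exchange: each robot draws an independent Gaussian vector $b_i$ and sets $w_i(0)=\sum_ja_{ij}(b_i-b_j)$.

## IV. Resolution, Team Size and Message Length

**Proposition IV.1.** *Let Assumption II.3 hold.*

1. *In a $t$-encirclement, every direction is within angle $C(d,\beta)/t$ of some robot.*
2. *A $t$-encirclement requires $N\ge\dim\Pi_{\lfloor t/2\rfloor}$.*
3. *Let $\rho\equiv1$ and let $\psi:\mathbb S^d\to\mathbb R^k$ be $C^1$. Suppose that, for all large $N$, the value of $\frac1N\sum_i\psi(y_i)$ determines whether $y$ is a $t$-encirclement. Then $k\ge\dim\Pi_t-1$.*

The first two statements are classical for designs [8], [14]; short proofs of all three are in Appendix E. Since $\dim\Pi_t\asymp t^d$, the team size in Section III has optimal order. So does the message length $M$, among aggregation rules that do not depend on $N$ and recognize exactly the designs. When $N\asymp t^d$, the largest unguarded angle has the optimal order $N^{-1/d}$.

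## V. Conclusion

For densities bounded above and away from zero, encirclement of any order can be posed as an aggregative problem without spurious minima, at a team size of optimal order. The distributed law then reaches exact formations almost globally under continuous communication.

The results concern the costs (1) and (3) and do not decide the landscape of the unweighted error $A$. One constant in Theorem III.1 and the exponent $\bar\kappa$ come from nonconstructive arguments, and we give no numerical values for them. Almost global convergence is not claimed for the deterministic trigger, and collision avoidance is outside the model.

## Appendix

### A. Auxiliary Results

In Appendices A, B and E, the positive constants $c,C$ depend only on $d$ and $\beta$.

We use the Bernstein and Nikolskii inequalities [19]. For $g\in\Pi_k$, $k\ge1$, and $1\le s\le\infty$,
$$\|\nabla g\|_s\le Ck\|g\|_s,\qquad\|g\|_\infty\le Ck^{d/s}\|g\|_s,\tag{5}$$
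with $C$ independent of $s$. Applied to components, they also hold for vector polynomials with as many components as $Dg$.

Elementary bounds on the sine give
$$cj^d\,\mathbf 1_{\{\theta\le\pi/j\}}\le Q_j\le Cj^d(1+j\theta)^{-2d-2}.\tag{6}$$
The kernel of the operator $P=Q_m^2$ inherits both bounds with $j=m$, the lower one for $\theta\le1/m$.

Suppose that a measure $\mu$ gives mass at most $Ck^{-d}$ to each cap of radius $1/k$. Summing (6) over annuli of width $1/k$ gives, for $j\ge k$,
$$Q_j\mu(z)\le\frac{C\,(j/k)^d}{1+k\operatorname{dist}(z,\operatorname{supp}\mu)}.\tag{7}$$
The same estimate holds for $P$, with $j=m$.

The mean of $|g(z)-g(z')|$ over pairs at angle $\theta$ is at most $\theta\|\nabla g\|_1$, by integration along geodesics. Also $\int\theta\,Q_j\,d\omega\le C/j$ by (6). Hence there is an integer $C_0=C_0(d)\ge1$ such that, for scalar or vector polynomials of degree at most $k$,
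$$\|g-Q_jg\|_1\le C_0\frac kj\|g\|_1,\qquad\text{and}\qquad\|Q_j^{-1}g\|_1\le2\|g\|_1\ \text{ if }j\ge2C_0k.\tag{8}$$
The inverse is taken on $\Pi_k$. From now on $m\ge2C_0n$. The constants in the next three lemmas do not depend on $m$.

**Lemma A.1.** *For $k\in\{t,n\}$, let $|\sigma|_{(k)}=\sup\{\langle\sigma,g\rangle:g\in\Pi_k,\ \|\nabla g\|_1\le1\}$. Then $T_k$ is a semialgebraic seminorm, $T_t\le T_n$, and*
$$c|\sigma|_{(k)}\le T_k(\sigma)\le2|\sigma|_{(k)}\le Ck^d|\sigma|.\tag{9}$$
*Where $T_k>0$, it is analytic and*
$$0\le\nabla^2T_k(\sigma)[\sigma',\sigma']\le(p-1)\,T_k(\sigma')^2/T_k(\sigma).\tag{10}$$

*Proof.* Since $L^{d/p}\le e^d$, (5) gives $\|J\|_\infty\le C\|J\|_p$. This proves the first inequality in (9).

By (8), the functional $Dg\mapsto\langle\sigma,Q_m^{-1}g\rangle$, $g\in\Pi_k$, has norm at most $2|\sigma|_{(k)}$ with respect to $\|Dg\|_1$. By the Hahn–Banach theorem it is represented by some $J_0$ with $\|J_0\|_\infty\le2|\sigma|_{(k)}$. Then $J=Q_mJ_0$ is admissible, which proves the second inequality. The third follows from $\langle\sigma,g\rangle\le|\sigma|\|\nabla g\|_2$ and (5).

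The seminorm property, semialgebraicity and $T_t\le T_n$ follow from the definition. The function $\|J\|_p^p$ is a polynomial in the coefficients of $J$. Its Hessian is positive definite at each $J\ne0$, because a nonzero polynomial vanishes only on a null set. By the implicit function theorem, the minimizer $J_\sigma$ is analytic in $\sigma$ where $T_k(\sigma)>0$.

Finally, $T_k(\sigma+\epsilon\sigma')\le\|J_\sigma+\epsilon J_{\sigma'}\|_p$, with equality at $\epsilon=0$. Comparing second derivatives and applying Hölder's inequality gives (10). ∎

For a tangent vector $v=(v_1,\dots,v_N)$ at $y$, let $\dot\sigma_v$ be the derivative of $\sigma$ along $v$. Thus
$$\langle\dot\sigma_v,g\rangle=\frac1N\sum_i\nabla g(y_i)\cdot v_i.$$
The next lemma shows that a small value of $T_n$ makes the low moments controllable.

**Lemma A.2.** *There are $B_1$, $c_0\le1$ and $\Gamma$, depending only on $d$ and $\beta$, such that the following hold whenever $T_n(\sigma(y))\le c_0/n$. Write $\sigma=\sigma(y)$ and $\mu=\mu_y$.*

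*(a) Each cap of radius $1/n$ has $\mu$-mass at most $Cn^{-d}$.*

*(b) For $g\in\Pi_t$, $\int|\nabla g|^2d\mu\ge c\|\nabla g\|_2^2$.*

*(c) If $T_t(\sigma)>0$, there is $v$ with $\max_i|v_i|\le C$, $T_n(\dot\sigma_v)\le\Gamma-1$, and*
$$\langle\dot\sigma_v,g\rangle=-\langle\sigma,g\rangle/T_t(\sigma)\qquad\text{for all }g\in\Pi_t.$$

*Proof.* By (9) and (5), we can fix $c_0$, independently of $n$, so that
$$\Big|\int g\,d\mu-\int g\rho\,d\omega\Big|\le\frac{\|g\|_1}{4\beta}\qquad\text{for all }g\in\Pi_n.\tag{11}$$
Set $j=4\lceil\beta^2\rceil C_0t$ and $n=t+(d+1)j$. This defines $B_1$.

For (a), apply (11) to $Q_k(z,\cdot)$ with $k=\lceil n/(d+1)\rceil$, and use (6). For (b), apply (11) to $|Dg|^2\in\Pi_{2t}$.

For (c), we first prove
$$\int|\nabla g|\,d\mu\ge\frac{\|\nabla g\|_1}{2\beta}\ \ (g\in\Pi_t),\qquad\int|\nabla g|\,d\mu\le C\|\nabla g\|_1\ \ (g\in\Pi_n).\tag{12}$$
Given $g\in\Pi_t$, let $U=Dg/|Dg|$, with $U=0$ where $Dg=0$. Put $\tilde g=Dg\cdot Q_jU\in\Pi_n$. Then $|\tilde g|\le|Dg|$, and (8) gives
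$$\int(|Dg|-\tilde g)\,d\omega=\int(Dg-Q_jDg)\cdot U\,d\omega\le\frac{\|Dg\|_1}{4\beta^2}.$$
The left integrand is nonnegative, so $\int\tilde g\rho\,d\omega\ge\frac3{4\beta}\|Dg\|_1$. Applying (11) to $\tilde g$ proves the first bound in (12).

Given $g\in\Pi_n$, let $j'=2C_0n$ and write $Dg=Q_{j'}J$ with $\|J\|_1\le2\|Dg\|_1$. By (a) and (7),
$$\int|Dg|\,d\mu\le\int|J|\,Q_{j'}\mu\,d\omega\le C\|Dg\|_1.$$
This is the second bound.

By (9) and the first bound in (12), the functional
$$(\nabla g(y_i))_i\longmapsto-\langle\sigma,g\rangle/T_t(\sigma),\qquad g\in\Pi_t,$$
is well defined and has norm at most $C$ with respect to $\frac1N\sum_i|\nabla g(y_i)|$. The Hahn–Banach theorem represents it by some $v$ with $\max_i|v_i|\le C$. The second bound in (12) and (9) then give $T_n(\dot\sigma_v)\le C$, which defines $\Gamma$. ∎

The last lemma is the global ingredient. It shows that conditions imposed only at the robots control the Coulomb field on the whole sphere.

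**Lemma A.3.** *There is $C_1=C_1(d,\beta)$ with the following property. Let $\mu$ be a probability measure and let $-\Delta f=P\mu-P\rho$. If*
$$|\nabla f|\le1/m\quad\text{and}\quad\Delta f\ge-1\qquad\text{on }\operatorname{supp}\mu,\tag{13}$$
*then $\|\nabla f\|_\infty\le C_1/m$.*

*Proof.* On the support, $P\mu\le\beta+1$. By the lower kernel bound, each cap of radius $1/m$ centered on the support has mass at most $Cm^{-d}$. By covering, the same holds for every cap of that radius. Hence (7) gives
$$P\mu(z)\le\frac C{1+m\operatorname{dist}(z,\operatorname{supp}\mu)}.\tag{14}$$
In particular $|\Delta f|\le C$, and elliptic regularity gives $\|\nabla f\|_\infty\le C$.

Suppose that the lemma fails. Then there are data $(m_k,\mu_k,\rho_k,f_k)$, with kernels $P_k$, such that $a_k=\|\nabla f_k\|_\infty$ satisfies $m_ka_k\to\infty$. Let $z_k$ attain this maximum. Dilate the sphere by the factor $1/a_k$, and set $\tilde f_k=(f_k-f_k(z_k))/a_k^2$. In the dilated metric,
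$$|\nabla\tilde f_k|\le1,\qquad|\nabla\tilde f_k(z_k)|=1,\qquad\Delta\tilde f_k=P_k\rho_k-P_k\mu_k .$$

The numbers $a_k$ are bounded. Along a subsequence, the dilated spheres with base points $z_k$ therefore converge smoothly on compact sets to a round sphere or to $\mathbb R^d$, with base point $z_\infty$.

Fix $s>d$. The Laplacians are uniformly bounded, so the interior $W^{2,s}$ estimate [20, Th. 9.11] applies. A further subsequence of $\tilde f_k$ converges to some $f_\infty$, in $C^1_{\rm loc}$ and weakly in $W^{2,s}_{\rm loc}$. The limit has bounded Laplacian, $|\nabla f_\infty|\le1$, and $|\nabla f_\infty(z_\infty)|=1$.

Let $\Omega=\{\nabla f_\infty\ne0\}$. On $\operatorname{supp}\mu_k$ we have $|\nabla\tilde f_k|\le1/(m_ka_k)\to0$. Each compact subset of $\Omega$ therefore stays, for large $k$, at dilated distance at least some $\epsilon>0$ from this support. On such a set, (14) gives
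$$P_k\mu_k\le\frac C{\epsilon m_ka_k}\to0.$$
Since $P_k\rho_k\ge1/\beta$, we obtain $\Delta f_\infty\ge1/\beta$ almost everywhere in $\Omega$.

The gradient of a Sobolev function vanishes almost everywhere on its zero set [20, Lemma 7.7]. Applied to the components of $\nabla f_\infty$, this gives $\Delta f_\infty=0$ almost everywhere outside $\Omega$. Consequently,
$$\Delta f_\infty\ge|\nabla f_\infty|/\beta\qquad\text{almost everywhere.}$$
Testing against $\chi=\exp(-\operatorname{dist}(\cdot,z_\infty)/(2\beta))$ yields
$$\frac1\beta\int\chi|\nabla f_\infty|\le\int\chi\Delta f_\infty=-\int\nabla\chi\cdot\nabla f_\infty\le\frac1{2\beta}\int\chi|\nabla f_\infty|<\infty.$$
Thus $\nabla f_\infty\equiv0$, a contradiction. ∎

### B. Proof of Theorem III.1

Take $B_1,c_0,\Gamma$ from Lemma A.2. Fix $B_2$ so that
$$m\ge2C_0n,\qquad m\ge32C_1(1+\Gamma)\,n/c_0,\tag{15}$$
and let $\eta=\min\{1/(8d),1/(2B_2)\}$. From here on, $C$ may depend on these choices. We write $K$ for quantities bounded by $(2t)^C$, uniformly in $N$ and $\Lambda$. Set $\delta=(t^d/N)^{1/2}$. By increasing $C_\star$, we can make $\delta$ and each of the finitely many ratios $K/\Lambda$ below as small as required.

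Let $y$ not be a $t$-encirclement, and write $\sigma=\sigma(y)$ and $\mu=\mu_y$. Then $T_n(\sigma)\ge T_t(\sigma)>0$, so $\mathcal F$ is $C^2$ near $y$. Suppose that (2) fails, that is,
$$|\nabla_{y_i}\mathcal F(y)|\le\eta/t\ \text{ for all }i,\qquad\nabla^2\mathcal F(y)\succeq-\eta I.\tag{16}$$

Let $f=\nabla E(\sigma)\cdot\phi$. Then $-\Delta f=P\mu-P\rho$. The function $NE\circ\sigma$ has gradient $(\nabla f(y_i))_i$ and Hessian
$$\mathcal B[v]=\sum_i\nabla^2f(y_i)[v_i,v_i]+2NE(\dot\sigma_v).$$
If $e$ is a unit vector that moves only robot $i$, then
$$2NE(\dot\sigma_e)\le\frac1N\sum_j\frac{|\nabla Y_j(y_i)|^2}{\nu_j}=\frac MN\le C\delta^2.\tag{17}$$
Here we used $|\gamma_j|\le1$. The sum equals its mean $M$ because it is rotation invariant.

We show that (13) holds and that $G(\sigma)\ge1/2$. Lemma A.3 will then give a contradiction.

**Step 1: the case $G(\sigma)\ge1$.** The first two derivatives of the penalty vanish. Hence (16) and (17) give $|\nabla f(y_i)|\le1/m$ and $\Delta f(y_i)\ge-d(\eta+C\delta^2)\ge-1$. This is (13).

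**Step 2: if $G(\sigma)<1$, the slope of the penalty is small.** Let $z=1-G(\sigma)>0$, and let $\varpi=3\Lambda z^2$ be the slope. Move the robots along geodesics with the velocities $v$ of Lemma A.2(c). Dots denote derivatives along this curve at its initial point.

We have $|\sigma|,|\dot\sigma|,|\ddot\sigma|\le K$, and therefore $|\dot E|,|\ddot E|\le K$. By (16), $\dot F\ge-C$ and $\ddot F\ge-C$.

In degrees at most $t$, $\dot\sigma$ equals $-\sigma/T_t(\sigma)$. Homogeneity therefore gives
$$\dot T_t=-1,\qquad\nabla^2T_t[\dot\sigma,\dot\sigma]=0.$$
Since $|\dot T_n|\le T_n(\dot\sigma)\le\Gamma-1$, we get $\dot G\le-1$. The identity $\dot F=\dot E+\varpi\dot G$ now yields $\varpi\le K$. Thus $z^2\le K/\Lambda\le1/4$, that is, $G(\sigma)\ge1/2$.

It follows that $T_n(\sigma)\ge c_0/(2n(1+\Gamma))$. By (9) and (10), $|\nabla G|\le K$ and $\nabla^2T_n\preceq KI$, so $\ddot G\le K$. From
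$$\ddot F=\ddot E+\varpi\ddot G-6\Lambda z\,\dot G^2$$
we obtain $\Lambda z\le K$. Therefore
$$\varpi=3(\Lambda z)^2/\Lambda\le K/\Lambda.\tag{18}$$

**Step 3: if $G(\sigma)<1$, then (13) holds.** By (16) and (18),
$$|\nabla f(y_i)|\le\eta/t+K\varpi\le1/m.$$

The Hessian of $T_t$ may be arbitrarily large, so we use only directions that avoid it. Let
$$\mathcal K=\{v:\ \langle\dot\sigma_v,g\rangle=0\text{ for all }g\in\Pi_t\}.$$
For $v\in\mathcal K$, we have $\nabla^2T_t[\dot\sigma_v,\dot\sigma_v]=0$ and $N|\dot\sigma_v|^2\le K|v|^2$. Since the penalty is concave in $G$,
$$\nabla^2\mathcal F[v,v]\le\mathcal B[v]+K\varpi|v|^2.$$
By (16) and (18), it follows that
$$\mathcal B[v]\ge-2\eta|v|^2\qquad\text{for all }v\in\mathcal K.\tag{19}$$

Let $e$ be a unit vector that moves only robot $i$. Write $e=v+v'$ with $v\in\mathcal K$ and $v'\perp\mathcal K$. Then $v'=(\nabla g(y_j))_j$ for some $g\in\Pi_t$. By (5) and Lemma A.2(b),
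$$|v'|^2=v'\cdot e\le\|\nabla g\|_\infty\le Ct^{d/2}\|\nabla g\|_2\le C\delta|v'|.$$
Hence $|v'|\le C\delta$.

For $g\in\Pi_L$, the Cauchy–Schwarz and Jensen inequalities give
$$N\langle\dot\sigma_{v'},Q_mg\rangle^2\le|v'|^2\int|Q_mDg|^2d\mu\le|v'|^2\,\|Q_m\mu\|_\infty\|\nabla g\|_2^2 .$$
The supremum of the left side over $\|\nabla g\|_2\le1$ is $2NE(\dot\sigma_{v'})$. Also $\|Q_m\mu\|_\infty\le C$, by Lemma A.2(a) and (7). Together with (17), this gives $2NE(\dot\sigma_v)\le C\delta^2$.

Let $H$ be the largest operator norm of the matrices $\nabla^2f(y_j)$. Then
$$\sum_j\nabla^2f(y_j)[v_j,v_j]\le\nabla^2f(y_i)[e,e]+3H|v'|.$$
By (19), every eigenvalue of every $\nabla^2f(y_i)$ is at least $-\epsilon$, where
$$\epsilon=2\eta+C\delta^2+C\delta H.$$
On the other hand, $\Delta f\le P\rho\le\beta$, so $H\le\beta+d\epsilon$. For small $\delta$,
$$d\epsilon\le\frac12+\frac H{2(\beta+1)}.$$
These two inequalities imply $H\le\beta+1$ and then $d\epsilon\le1$. Thus $\Delta f(y_i)\ge-1$, and (13) holds.

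**Step 4: contradiction.** In both cases, $G(\sigma)\ge1/2$ and Lemma A.3 applies. For $g\in\Pi_n$, integration by parts and (8) give
$$\langle\sigma,g\rangle=\int(P^{-1}g)(-\Delta f)\,d\omega=\int P^{-1}Dg\cdot Df\,d\omega\le\frac{4C_1}m\|\nabla g\|_1.$$
By (9), $T_t(\sigma)\le T_n(\sigma)\le8C_1/m$. Then (15) gives $G(\sigma)\le1/4$, a contradiction. This proves (2).

Finally, the continuous function $F\circ\sigma$ attains its minimum on $(\mathbb S^d)^N$. By (2), each local minimizer is a $t$-encirclement. ∎

### C. Proof of Theorem III.2

The function $F$ is nonnegative, semialgebraic and locally Lipschitz. Since $T_t$ and $\sqrt A$ are equivalent seminorms, (10) gives $|\nabla^2F|=O(A^{-1/2})$ on bounded subsets of $\{A>0\}$. Also $|\nabla A|=O(A^{1/2})$.

By the product rule, every term of $\nabla\ell$ or $\nabla^2\ell$ containing a derivative of $F$ tends to zero at the subspace $\{A=0\}$. Both derivatives therefore extend continuously to this subspace, and $\ell$ is $C^2$. The zero set of $\ell\circ\sigma$ is the set of $t$-encirclements, which is nonempty by Theorem III.1.

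On the open set $\mathcal U=\{y:A(\sigma(y))>0\}$, define
$$R=\log A\circ\sigma,\qquad\Phi_\epsilon=\log(1+F\circ\sigma)+\epsilon R .$$
There, $\ell\circ\sigma$ has the same second-order stationary points as $\Phi_{1/\kappa}$. By Theorem III.1, $\Phi_0$ has none.

Suppose that $\Phi_\epsilon$ has such points for arbitrarily small $\epsilon>0$. Its derivatives are semialgebraic in $(y,\epsilon)$, so the set of these pairs is semialgebraic. Its projection then contains an interval $(0,\epsilon_0)$. Semialgebraic families admit semialgebraic selections, and semialgebraic curves are piecewise $C^1$ [21]. We thus obtain a $C^1$ curve $y(\epsilon)\in\mathcal U$, $0<\epsilon\le\epsilon_1$, such that $y(\epsilon)$ is second-order stationary for $\Phi_\epsilon$.

Differentiating $\nabla\Phi_\epsilon(y(\epsilon))=0$ gives $\nabla^2\Phi_\epsilon\,y'+\nabla R=0$. Hence
$$\frac d{d\epsilon}R(y(\epsilon))=-\nabla^2\Phi_\epsilon[y',y']\le0.$$
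Thus $R(y(\epsilon))\ge R(y(\epsilon_1))$, and the curve stays in a compact subset of $\mathcal U$. Any limit point as $\epsilon\to0$ is second-order stationary for $\Phi_0$, a contradiction. ∎

### D. Proof of Theorem III.3

Here constants may depend on the team and on $\ell$. Those in (20) and (21) do not depend on $\alpha$, $\lambda$ or the initial state. For continuous communication, set $\lambda=0$ and $\xi=0$. Let $\Psi=N\ell\circ\sigma$ and $Z=|\nabla\Psi(u)|$. The first step follows the time-scale argument of [1], [2].

**Lyapunov function.** Let $\varphi_i(\tau;x_i,z)$ be the flow of robot $i$ with constant input $z$, and define
$$W_i(x_i,z)=\sup_{\tau\ge0}e^{\delta_2\tau/2}|\varphi_i(\tau;x_i,z)-h_i(z)|.$$
This lies between $|x_i-h_i(z)|$ and $\delta_1|x_i-h_i(z)|$. The supremum may be restricted to $\tau\le2\delta_2^{-1}\log\delta_1$, so $W_i$ is globally Lipschitz by Grönwall's inequality. For frozen inputs it decays at rate $\delta_2/2$. Hence $W=\sum_iW_i(x_i,u_i)$ satisfies, almost everywhere,
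$$\dot W\le-cW+C\alpha|q|,\qquad|\dot x|\le CW.$$

Let $e_i=s_i-\frac1N\sum_j\phi(o_j(x_j))$. On $\mathcal S$ these errors sum to zero. Assumption II.1 therefore gives $e^\top(\mathcal L\otimes I)e\ge c|e|^2$. With the triggering rule, we obtain
$$\frac d{d\tau}|e|\le-c|e|+C(W+\lambda|q|+|\xi|).$$

Set $Y=|e|+C'(W+|\xi|)$ with $C'$ large. The Lipschitz properties give $|q-\nabla\Psi(u)|\le CY$. For small $\alpha+\lambda$, it follows that
$$\dot Y\le-cY+C(\alpha+\lambda)Z,\qquad\dot\Psi\le-\tfrac\alpha2Z^2+C\alpha Y^2.\tag{20}$$
Let $V=\Psi+C''\alpha Y^2$. Choosing $C''$ large and then $\alpha+\lambda$ small gives
$$\dot V\le-c\alpha(Z+Y)^2.\tag{21}$$

**Claim 1.** By (21), the state and the speeds $|\dot s_i|$ are bounded. On a bounded time interval, the threshold $\xi_i$ is bounded below by a positive number. Hence so are the times between broadcasts of each robot. This excludes Zeno behavior, and solutions exist for all time.

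By (21), $Z\in L^2(0,\infty)$, so (20) gives $Y\to0$. Thus $V$ decreases to a limit $V_\infty$, and $\Psi\to V_\infty$.

The function $\Psi$ is $C^1$ and semialgebraic on a compact manifold. The Łojasiewicz inequality [22] gives $\vartheta\in[1/2,1)$ such that $|\Psi-V_\infty|^\vartheta\le CZ$ whenever $\Psi$ is close to $V_\infty$. Hence, for large times, $(V-V_\infty)^\vartheta\le C(Z+Y)$. While $V>V_\infty$, this and (21) give
$$-\frac d{d\tau}(V-V_\infty)^{1-\vartheta}\ge c\alpha(Z+Y).$$
If $V$ reaches $V_\infty$, then $Z=Y=0$ from that time on. In both cases $Z+Y$, and therefore $|\dot u|$, is integrable. So $u$ converges to a stationary point $\bar u$, and $Y\to0$ identifies the limits of $x$ and $s$.

**Claim 2.** If $\bar u$ is not a $t$-encirclement, it is a strict saddle. There are then initial states arbitrarily close to the equilibrium with $V(0)<\Psi(\bar u)$. Their limits have a smaller critical value. A semialgebraic function has finitely many critical values [21], so these limits lie outside a fixed neighborhood of $\bar u$. This proves instability.

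**Claim 3.** Under continuous communication the vector field is $C^1$. Linearize it at an equilibrium whose $\bar u$ is a strict saddle, and let $\mathsf H=\nabla^2\Psi(\bar u)$. Let $v$ be the variation of $u$, and $\zeta$ the variation of $(x-h(u),e)$. Then
$$\dot v=-\alpha(\mathsf Hv+\mathsf B\zeta),\qquad\dot\zeta=\mathsf A\zeta+\mathsf B'\dot v .$$

The matrix $\mathsf A$ is block triangular. Its diagonal blocks are the matrices $\partial_{x_i}r_i$ and the restriction of $-\mathcal L\otimes I$ to zero-sum vectors. It is therefore Hurwitz. Let $\mathsf P\succ0$ solve $\mathsf A^\top\mathsf P+\mathsf P\mathsf A=-I$. By compactness, $\mathsf P,\mathsf B,\mathsf B'$ are bounded uniformly in $\bar u$, and they do not depend on $\alpha$.

Set $V_2=\frac12v^\top\mathsf Hv+C''\alpha\,\zeta^\top\mathsf P\zeta$. For $C''$ large and $\alpha$ below a threshold independent of $\bar u$,
$$\dot V_2\le-c\alpha(|\mathsf Hv|^2+|\zeta|^2).$$
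Since $\mathsf H$ is symmetric, $-V_2\le C_{\mathsf H}|\mathsf Hv|^2$ for some $C_{\mathsf H}$. Starting from $\zeta=0$ and an eigenvector of $\mathsf H$ with negative eigenvalue, $-V_2$ therefore grows exponentially. The linearization thus has an eigenvalue with positive real part.

We conclude by the standard argument used in [23]. Apply the center-stable manifold theorem [24, Th. III.7] to the time-one map. It gives a neighborhood of the equilibrium and a $C^1$ submanifold of positive codimension that contains every point whose forward orbit stays in that neighborhood.

Countably many such neighborhoods cover all strict-saddle equilibria. Every trajectory converging to one of these equilibria meets one of the corresponding submanifolds at an integer time. The time-one map is a $C^1$ local diffeomorphism, so the preimages of these submanifolds form a null set. Claim 1 and Theorem III.2 complete the proof. ∎

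### E. Proof of Proposition IV.1

1. Let $k=\lceil t/(d+1)\rceil$. Exactness gives $Q_k\mu_y=Q_k\rho\in[1/\beta,\beta]$. By the upper bound and (6), caps of radius $1/k$ have mass at most $Ck^{-d}$. The lower bound and (7) then give $k\operatorname{dist}(z,\operatorname{supp}\mu_y)\le C$ for every $z$.

2. Otherwise some nonzero $g\in\Pi_{\lfloor t/2\rfloor}$ vanishes at every robot, and exactness fails for $g^2$.

3. Discarding redundant components, assume that $1,\psi_1,\dots,\psi_k$ are linearly independent. Suppose that some $g\in\Pi_t$ lies outside their span. The vector fields $\nabla g,\nabla\psi_1,\dots,\nabla\psi_k$ are then linearly independent, and so are their restrictions to some finite set.

   A union of rotated copies of a design is a design. Hence there are arbitrarily large designs containing this finite set. At such a design, the map $y\mapsto(\sum_i\psi(y_i),\sum_ig(y_i))$ is a submersion. A nearby configuration therefore has the same $\psi$-aggregate but is not a design, a contradiction. Thus $\Pi_t\subseteq\operatorname{span}\{1,\psi_1,\dots,\psi_k\}$. ∎
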